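# Trading Gradient Steps for Proximal Steps: Optimal Linear Rates for Fixed Schedules in Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a strongly convex sum $f+g$ of two convex functions, where $f$ is smooth and accessed through its gradient, and $g$ is accessed through its proximal map. The two kinds of calls are counted separately. For deterministic methods whose schedule of calls is fixed in advance, we determine the dimension-free minimax distance to the solution for every pair of budgets, up to a factor independent of the budgets. The rate depends on the smoothness and convexity parameters of both functions. It is given by a walk on a circle and is attained by an explicit inertial algorithm.

No fixed schedule attains both the optimal rate per gradient step and the optimal rate per proximal step. If $g$ may be non-smooth, the latter requires exactly three gradient steps per proximal step. We also show that random schedules can beat all fixed ones, and that in an ill-conditioned regime the trade-off persists for all deterministic methods.

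## 1 Introduction

This paper concerns the cost of solving

$$\min_{x\in\mathbb R^d}\ f(x)+g(x). \tag{1}$$

The function $f$ has convexity parameter $l\ge0$ and an $L$-Lipschitz gradient. The function $g$ has convexity parameter $m\ge 0$ and an $M$-Lipschitz gradient, where $M=\infty$ means that $g$ is only proper and lower semi-continuous. Throughout, $l<L<\infty$, $m<M\le\infty$ and $l+m>0$.

Ochs, Brox and Pock [14] proposed the inertial algorithm iPiasco for (1). They observed that their rate does not involve $M$, and recommended moving stiff terms into $g$. The optimal rate for methods that alternate gradient and proximal steps does not involve $M$ either [16]. However, the more one moves into $g$, the more expensive its proximal map may become. We therefore ask: *how many proximal steps can be saved when $M$ is known, and what does the saving cost in gradient steps?*

The answer depends on two condition numbers,

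$$\kappa=\frac{L+m}{l+m},\qquad k=\frac{(L+m)(l+M)}{(l+m)(L+M)}\in(1,\kappa],$$

with $k=\kappa$ for $M=\infty$. Place an observer at the point $\sqrt k$ of the complex plane, and walk along the upper unit half circle towards the point $1$. Each step is a chord whose length is $\kappa^{-1/2}$ times the current distance to the observer, and the walk stops at $1$. Let $\rho_p$ be the smallest possible ratio of final to initial distance after $p$ steps.

Our main theorem shows that $\rho_p$ is the optimal linear rate per cycle of $p$ gradient steps and one proximal step. It also shows that, among schedules fixed in advance, an even distribution of the gradient steps is optimal. The two ends of the trade-off are

$$\rho_1=1-\frac1{\sqrt\kappa},\qquad \rho_p=q:=\frac{\sqrt k-1}{\sqrt k+1}\quad\text{for }p\ge p^*,$$

where $p^*$ is the number of steps needed to cross the half circle. For fixed schedules this has three consequences.

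- The rate $\rho_1$ per gradient step requires asymptotically as many proximal steps as gradient steps, however small $M-m$ is.
- Finitely many gradient steps per cycle give the same rate as unlimited access to $f$. For $M=\infty$, three suffice and two do not.
- If $1\ll k\ll\kappa$, the optimal rate per proximal step costs asymptotically $\pi/2$ times the minimal number of gradient steps.

Finally, we relax the schedule. A random schedule keeps the rate $\rho_1$ in the root mean square sense while skipping an explicit fraction of the proximal steps. For $1\ll k\ll\kappa$, no deterministic method attains both optimal rates, even if it chooses its schedule adaptively.

## 2 Related Work

The rate stated for iPiasco is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per iteration. It cannot hold for general $f$, because the Heavy-ball method with this tuning can cycle [10, 6]. For $g=0$, the optimal dimension-free rate is $1-\kappa^{-1/2}$. It is attained by the triple momentum method [17] and by ITEM [15], and the lower bound is due to Drori and Taylor [4].

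Upadhyaya et al. [16] recently attained this rate for (1) with one proximal call per gradient call. They also proved that additional proximal calls do not help span-based methods. This is the closest earlier result, and it gives the end $p=1$ of our trade-off. OptISTA [7] plays a similar role without strong convexity. Our results cover the case in which proximal calls are fewer than gradient calls.

Gradient sliding [9, 8] and inexact proximal point schemes [12] treat the two terms at different frequencies. Sliding shows that both oracle counts can have the optimal order of magnitude at once. We are not aware of an earlier determination of the optimal rates themselves, or of a proof that they are incompatible.

When both proximal maps are available, linear rates for Peaceman–Rachford splitting are known [5], including tunings that use all four parameters [1]. We claim no novelty for $q$ as an upper bound in that stronger model. The idea of skipping proximal steps at random comes from ProxSkip [11].

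Our gradient step uses convexity in the same way as the analysis of ITEM, and our proximal step is an averaged Peaceman–Rachford reflection. The lower bound uses a resisting oracle [13, 2] and functions defined by projections onto polytopes, as in [4, 3]. A planar recurrence also appears in Drori's analysis of the single-oracle problem [3]. The new ingredients are the coupling of two such functions and the walk that governs both bounds.

## 3 Preliminaries

A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *proximal call* returns

$$\operatorname{prox}_{\alpha g}(\hat x)=\arg\min_x\ \tfrac12\|x-\hat x\|^2+\alpha g(x)$$

for any chosen $\hat x$ and $\alpha>0$. A method knows $l,L,m,M$ and a starting point $x^0$. Its queries and its output $x$ may depend arbitrarily on earlier answers. It has a *fixed schedule* if the sequence of call types is chosen before the run.

Let $x^*$ be the minimizer of (1). The *error* of a method is the supremum of $\|x-x^*\|/\|x^0-x^*\|$ over all dimensions and all instances with $x^*\neq x^0$. We write $\varepsilon_{\rm det}(N_f,N_g)$ for the infimum of the error over deterministic methods with at most $N_f$ gradient calls and $N_g$ proximal calls. The same infimum over deterministic methods with a fixed schedule is $\varepsilon_{\rm fix}(N_f,N_g)$.

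After scaling the objective, we may assume $L-l=1$. We set

$$\omega=\frac{\kappa}{\sqrt k},\qquad \sigma=\frac12\Big(\sqrt k+\frac1{\sqrt k}\Big),\qquad\text{so that}\quad \omega>\sigma>1,\quad q^2=\frac{\sigma-1}{\sigma+1}.$$

**Coordinates.** To a pair $(x,u)$ we assign

$$X=\omega(u-lx),\qquad Y=Lx-u,\qquad\text{so that}\quad x=Y+X/\omega .$$

We call $(X,Y)$ an *$f$-pair* if $u=\nabla f(x)$, and a *$g$-pair* if $-u\in\partial g(x)$. The pair $(X^*,Y^*)$ belonging to $(x^*,\nabla f(x^*))$ is both. We write $\tilde X=X-X^*$ and $\tilde Y=Y-Y^*$. Substitution gives

$$\sqrt k\,X+Y=\frac{u+mx}{l+m},\qquad \frac X{\sqrt k}+Y=\frac{u+Mx}{l+M}, \tag{2}$$

where the last fraction means $x$ if $M=\infty$. The inner product of the two left-hand sides is

$$Q(X,Y):=\|X\|^2+\|Y\|^2+2\sigma\langle X,Y\rangle=\tfrac{\sigma+1}2\|X+Y\|^2-\tfrac{\sigma-1}2\|X-Y\|^2 .$$

**Lemma 1.**

*(a) There is a convex function $D\ge0$ with $D(Y^*)=0$ such that $\tilde X\in\partial D(Y)$ for every $f$-pair.*

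*(b) Every $g$-pair satisfies $\|\tilde X+\tilde Y\|\le q\|\tilde X-\tilde Y\|$.*

*(c) Given $w\in\mathbb R^d$, put $\alpha=(\omega+1)/(\omega l+L)$ and $\hat x=-w/(\omega l+L)$. Then $x=\operatorname{prox}_{\alpha g}(\hat x)$ and $u=(x-\hat x)/\alpha$ give a $g$-pair with $X-Y=w$.*

*Proof.* (a) The function $f_0=f-\frac l2\|\cdot\|^2$ is convex with 1-Lipschitz gradient. Hence $\Gamma=f_0^*-\frac12\|\cdot\|^2$ is proper, closed and convex, where $f_0^*$ is the conjugate. An $f$-pair has $X/\omega=\nabla f_0(x)$. Thus $Y\in\partial\Gamma(X/\omega)$, that is, $X\in\partial(\omega\Gamma^*)(Y)$. Take $D(Y)=\omega\Gamma^*(Y)-\omega\Gamma^*(Y^*)-\langle X^*,Y-Y^*\rangle$.

(b) The operator $\partial g-mI$ is $(M-m)^{-1}$-cocoercive, or monotone if $M=\infty$. By (2), this means $Q(\tilde X,\tilde Y)\le0$.

(c) We have $-u\in\partial g(x)$ and $X-Y=(\omega+1)u-(\omega l+L)x=w$. □

**The walk.** For $\theta\in[0,\pi]$ let

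$$t(\theta)=\sigma-\cos\theta,\qquad r(\theta)=|\sqrt k-e^{i\theta}|,\qquad\text{so that}\quad r^2=2\sqrt k\,t.$$

Since $0<t<2\omega$, there is a unique $\Delta(\theta)\in(0,\pi)$ with

$$\omega(1-\cos\Delta)=t,\qquad\text{equivalently}\qquad 2\sin(\Delta/2)=r/\sqrt\kappa. \tag{3}$$

Define

$$T\theta=\max\{0,\theta-\Delta(\theta)\},\qquad \rho_p=\min_{\theta\in[0,\pi]}\frac{r(T^p\theta)}{r(\theta)},\qquad p^*=\min\{p:T^p\pi=0\}.$$

An *optimal walk* of length $p$ is a sequence with $\theta_{j-1}=T\theta_j$ for $1\le j\le p$, whose end $\theta_p$ attains this minimum. Let $E:[0,\infty)\to\mathbb R$ be the piecewise linear interpolant of the values $E(p)=-\log\rho_p$.

**Lemma 2.**

*(a) $T$ vanishes on an interval $[0,\theta_*]$ with $0<\theta_*<\pi$. Beyond it, $T'(\theta)=1-\dfrac{\sin\theta}{\omega\sin\Delta(\theta)}>0$.*

*(b) We have $\rho_p\ge q$, with equality exactly for $p\ge p^*$. For $1\le p<p^*$, an optimal walk satisfies $0<\theta_0<\dots<\theta_p<\pi$ and*

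$$\frac{\sin\theta_p}{t(\theta_p)}=\frac{\sin\theta_0}{t(\theta_0)}\prod_{j=1}^pT'(\theta_j). \tag{4}$$

*(c) We have $\rho_1=1-\kappa^{-1/2}$ and $\rho_2>\rho_1^2$. For the optimal walk of length one, the points $\sqrt k$, $e^{i\theta_0}$, $e^{i\theta_1}$ are collinear.*

*(d) $E$ is concave and non-decreasing.*

*Proof.* (a) Differentiating (3) gives the stated derivative of $\theta-\Delta(\theta)$. It is positive because

$$\omega^2\sin^2\Delta-\sin^2\theta=t(2\omega-t)-1+(\sigma-t)^2=2(\omega-\sigma)t+\sigma^2-1>0 .$$

Moreover, $\theta-\Delta(\theta)$ is negative at $0$ and positive at $\pi$.

(b) The first claim holds because $r$ is strictly increasing and $r(0)/r(\pi)=q$. Now let $1\le p<p^*$ and maximize $J(\theta)=\log t(\theta)-\log t(T^p\theta)$. The point $0$ is not a maximizer, since $J(0)=0$. Neither is $\pi$, since $J'(\pi)<0$. If $0<\theta<\pi$ and $T^p\theta=0$, then increasing $\theta$ raises the first term to first order and changes the second term only to second order. Hence a maximizer is interior and has $T^p\theta>0$. There, $J'=0$ is (4).

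(c) For $\theta\ge\theta_*$ write $\sqrt k-e^{i\theta}=re^{-i\psi}$ with $\psi\in[0,\pi/2)$. By (3),

$$\frac{\sqrt k-e^{iT\theta}}{\sqrt k-e^{i\theta}}=1-\frac{e^{i\chi}}{\sqrt\kappa},\qquad \chi=\frac{\theta+T\theta-\pi}2+\psi\in\Big(-\frac\pi2,\pi\Big).$$

Since $\psi'=-\frac12+\frac{k-1}{2r^2}$, the angle $\chi$ is strictly increasing. It is negative at $\theta_*$, where $\psi<(\pi-\theta_*)/2$, and positive at $\pi$. Let $\theta^\circ$ be its zero.

The one-step gain $\gamma(\theta)=\log(r(\theta)/r(T\theta))$ clearly increases on $[0,\theta_*]$. By the display, it increases strictly up to $\theta^\circ$ and decreases strictly afterwards. At $\theta^\circ$ the three points are collinear and the ratio is $1-\kappa^{-1/2}$. Two consecutive steps cannot both have maximal gain, so $\rho_2>\rho_1^2$.

(d) We have $E(p)=\max\sum_{j=1}^p\gamma(\theta_j)$. An optimal walk satisfies $\theta_1\le\theta^\circ\le\theta_p$, since otherwise a small shift would improve it. Let $p\ge2$, and let $(\theta_j)$ and $(\theta_j')$ be optimal walks of lengths $p+1$ and $p-1$.

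Suppose $\theta'_{p-1}\ge\theta_p$. Then $\theta_1\le\theta_0'\le\theta^\circ$, so $\gamma(\theta_0')\ge\gamma(\theta_1)$. Extending one walk and shortening the other gives

$$E(p)\ge E(p-1)+\gamma(\theta'_0),\qquad E(p)\ge E(p+1)-\gamma(\theta_1).$$

Otherwise, there is $\theta'_p\in[\theta^\circ,\theta_{p+1}]$ with $T\theta_p'=\theta'_{p-1}$. The same argument then applies at the other end, using $\gamma(\theta_p')\ge\gamma(\theta_{p+1})$.

In both cases $2E(p)\ge E(p-1)+E(p+1)$. For $p=1$ this follows from (c). Finally, a concave function that is eventually constant is non-decreasing. □

## 4 The proposed algorithm

The algorithm keeps three vectors $v,w,\bar Y$, which estimate $X^*+Y^*$, $X^*-Y^*$ and $Y^*$. It is built from two steps. Complex vectors are only a shorthand for pairs of real vectors.

**Gradient step $\mathrm{Grad}(\theta^+)$, for $0<\theta^+\le\pi$.** Put $\theta=T\theta^+$, $t=t(\theta)$, $t^+=t(\theta^+)$ and

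$$\delta=e^{i\theta^+}-e^{i\theta},\qquad \tau=\tfrac\omega2|\delta|^2,\qquad z=e^{i\theta/2}\big(\cos\tfrac\theta2\;v+i\sin\tfrac\theta2\;w\big).$$

Compute the $f$-pair $(X,Y)$ at the point $x$ given by

$$\tau x=(\tau-t^++t)\bar Y-\operatorname{Re}(\bar\delta z). \tag{5}$$

With $\hat z=e^{-i\theta^+/2}(z+\delta X)$, update

$$v\leftarrow\frac{\operatorname{Re}\hat z}{\cos(\theta^+/2)},\qquad w\leftarrow\frac{\operatorname{Im}\hat z}{\sin(\theta^+/2)},\qquad \bar Y\leftarrow\bar Y+\frac\tau{t^+}(Y-\bar Y).$$

If $\theta^+=\pi$, leave $v$ unchanged.

**Proximal step $\mathrm{Prox}(\theta,\theta')$, for $0\le\theta'<\theta\le\pi$.** Compute the $g$-pair with $X-Y=w$ from Lemma 1(c), and update

$$v\leftarrow\beta v+(1-\beta)(X+Y),\qquad \beta=\frac{t(\theta')\cos^2(\theta/2)}{t(\theta)\cos^2(\theta'/2)}\in[0,1).$$

> **Algorithm 1.**
>
> - *Optimization problem*: (1).
> - *Parameters*: Choose $1\le p\le p^*$ and an optimal walk $\theta_0<\dots<\theta_p$.
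> - *Initialization*: Compute the $f$-pair $(X,Y)$ at $x^0$. Set $v=X+Y$, $w=X-Y$, $\bar Y=Y$.
> - *Iterations* ($n\ge1$): Apply $\mathrm{Grad}(\theta_1),\dots,\mathrm{Grad}(\theta_p)$ and then $\mathrm{Prox}(\theta_p,\theta_0)$. Let $x^n$ be the point returned by the proximal map.

### 4.1 Convergence analysis

With $\tilde v=v-X^*-Y^*$ and $\tilde w=w-X^*+Y^*$, define

$$V_\theta=\cos^2\tfrac\theta2\,\|\tilde v\|^2+\sin^2\tfrac\theta2\,\|\tilde w\|^2+2t(\theta)D(\bar Y).$$

We write $V^+_\theta$ for its value after a step.

**Lemma 3.** *The step $\mathrm{Grad}(\theta^+)$ gives $V^+_{\theta^+}\le V_{T\theta^+}$. The step $\mathrm{Prox}(\theta,\theta')$ gives $V^+_{\theta'}/t(\theta')\le V_\theta/t(\theta)$, and its proximal point satisfies $\|x-x^*\|\le2\|\tilde w\|$.*

*Proof.* Consider the gradient step, and put $a=t^+-t=-\operatorname{Re}\delta$. If $\theta>0$, then $\tau=t^+$ by (3). If $\theta=0$, then $\tau=\omega a$ and $\tau\le t^+$. In both cases $0<a\le\tau\le t^+$.

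Let $\tilde z=z-e^{i\theta}X^*-Y^*$. Then

$$V_\theta=\|\tilde z\|^2+2tD(\bar Y),\qquad V^+_{\theta^+}\le\|\tilde z+\delta\tilde X\|^2+2t^+D(\bar Y^+).$$

The second relation is an equality unless $\theta^+=\pi$, when one real component is discarded.

Because $\operatorname{Re}(\bar\delta e^{i\theta})=-|\delta|^2/2$, equation (5) also holds with $(x,\bar Y,z)$ replaced by $(x^*,Y^*,e^{i\theta}X^*+Y^*)$. We subtract the two equations and use $\tau x=\tau Y+\frac12|\delta|^2X$ to get

$$\operatorname{Re}(\bar\delta\tilde z)+\tfrac12|\delta|^2\tilde X=-a\tilde Y-(\tau-a)(Y-\bar Y).$$

Lemma 1(a) and convexity of $D$ now give

$$\begin{aligned}
\tfrac12\big(\|\tilde z\|^2-\|\tilde z+\delta\tilde X\|^2\big)
&=a\langle\tilde X,\tilde Y\rangle+(\tau-a)\langle\tilde X,Y-\bar Y\rangle\\
&\ge\tau D(Y)-(\tau-a)D(\bar Y)\\
&\ge t^+D(\bar Y^+)-tD(\bar Y).
\end{aligned}$$

This proves the first claim.

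For the proximal step, put $\rho^2=t(\theta')/t(\theta)$. Let $c,s$ be the cosine and sine of $\theta/2$, and $c',s'$ those of $\theta'/2$. Convexity and Lemma 1(b) give

$$c'^2\|\tilde v^+\|^2\le\rho^2c^2\|\tilde v\|^2+(c'^2-\rho^2c^2)q^2\|\tilde w\|^2 .$$

Since $q^2c^2+s^2=t(\theta)/(\sigma+1)$, and likewise for $\theta'$, we have $(c'^2-\rho^2c^2)q^2+s'^2=\rho^2s^2$. Hence $V^+_{\theta'}\le\rho^2V_\theta$. Finally, Lemma 1(b) gives $\|\tilde X\|,\|\tilde Y\|\le\|\tilde w\|$, and $x-x^*=\tilde Y+\tilde X/\omega$. □

**Theorem 1.** *There is $C=C(l,L,m,M)$ such that, in every dimension, Algorithm 1 satisfies*

$$\|x^n-x^*\|\le C\rho_p^{\,n}\|x^0-x^*\|\qquad\text{for all }n\ge1.$$

*Proof.* Initially $D(Y)\le\langle\tilde X,\tilde Y\rangle$, $\|\tilde X\|\le\omega\|x^0-x^*\|$ and $\|\tilde Y\|\le\|x^0-x^*\|$. Therefore

$$V_{\theta_0}\le Q(\tilde X,\tilde Y)\le(\omega^2+2\sigma\omega+1)\|x^0-x^*\|^2.$$

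By Lemma 3, each iteration multiplies $V_{\theta_0}$ by at most $t(\theta_0)/t(\theta_p)=\rho_p^2$. At the $n$-th proximal step, $\|x^n-x^*\|^2\le4V_{\theta_p}/\sin^2(\theta_p/2)$. □

### 4.2 Worst-case functions

We construct hard instances one coordinate at a time. The construction is steered by two real numbers $(F,G)$, initially $(1,0)$. In the following moves, $H,X,Y$ are real numbers.

- An *$f$-move* is a triple $(H,X,Y)$ with $2HY=-F$ and $H(H-X)\ge0$. It sets

$$F^+=2(X-H)\Big(Y+\frac H\omega\Big)=F+2XY-\frac2\omega H(H-X),\qquad G^+=G-Q(X,Y).$$

- A *$g$-move* is a pair $(X,Y)$ with $Q(X,Y)=G$. It sets $F^+=F+2XY$ and $G^+=0$.

Every move thus satisfies

$$F^+\le F+2XY,\qquad G^+=G-Q(X,Y). \tag{6}$$

For $F\ge0$, the *closing move* is the $f$-move $(H,X,Y)=\sqrt{F/2}\,(1,1,-1)$. It sends $(F,G)$ to $(0,G+(\sigma-1)F)$.

**Lemma 4.** *Consider a deterministic method with at most $N$ calls in dimension $d\ge2N+3$. Suppose a rule responds to each gradient call with an $f$-move and to each proximal call with a $g$-move. Suppose also that one further $g$-move after the last call always leaves $F\ge\underline F>0$. Then there is an instance of (1) on which the output satisfies*

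$$\|x-x^*\|\ge c_0\sqrt{\underline F}\;\|x^0-x^*\|>0,\qquad c_0=\frac{1-1/\omega}{2\sqrt\sigma}.$$

*Proof.* We take $x^0=0$ and let $N$ denote the number of calls actually made. Move $N+1$ is the further $g$-move, and move $N+2$ is the closing move. Let $(F_n,G_n)$ be the state after move $n$. Then $F_{N+2}=0$ and $G_{N+2}\ge0$.

When the $n$-th query arrives, choose a unit vector $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to all query points so far, including the current one. Complete the orthonormal system with $e_{N+1},e_{N+2}$ orthogonal to all queries and to the output. Let $P_n$ be the orthogonal projection onto the span of $e_1,\dots,e_n$.

*The instance.* Put

$$X^*=\sum_nX_ne_n,\qquad Y^*=\sum_nY_ne_n,\qquad x^*=Y^*+\frac{X^*}\omega,\qquad u^*=lx^*+\frac{X^*}\omega,$$

and let $b=-(u^*+mx^*)$ and $y^*=x^*-b/(M-m)$. Let $K$ be the convex hull of the points $a_n=P_{n-1}X^*+H_ne_n$, taken over the $f$-moves. Note that $a_{N+2}=X^*$. Let $K'$ be the convex hull of $y^*$ and the points $P_ny^*$, taken over the $g$-moves. Define

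$$\begin{aligned}
f(x)&=\frac l2\|x\|^2+\frac1\omega\max_{Z\in K}\Big\{\langle Z,x-Y^*\rangle-\frac{\|Z\|^2}{2\omega}\Big\},\\
g(x)&=\frac m2\|x\|^2+\min_{y\in K'}\Big\{\langle b,y\rangle+\frac{M-m}2\|x-y\|^2\Big\}.
\end{aligned}$$

For $M=\infty$, we have $y^*=x^*$, and the last quadratic term is the constraint $y=x$.

With $\Pi$ denoting projection, $\nabla f(x)=lx+\omega^{-1}\Pi_K(\omega(x-Y^*))$. For finite $M$, the second term of $g$ is a Moreau envelope. Both functions therefore have the required parameters. Moreover, $\nabla f(x^*)=u^*$ and $-u^*=mx^*+b\in\partial g(x^*)$, so $x^*$ is the minimizer.

We next show that the $n$-th answer depends only on the first $n$ moves and directions. The construction is then not circular.

*Gradient calls.* Let call $n$ be a gradient call at $x$. Let $Z$ be the projection of $\hat Z=\omega(x-Y^*)$ onto the convex hull of the $a_i$ with $i\le n$. It depends only on the data up to time $n$. Also $P_nZ=Z$, and $\langle Z,e_n\rangle=\nu H_n$ for some $\nu\in[0,1]$. For an $f$-move $j>n$,

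$$\begin{aligned}
-\frac1\omega\langle a_j-a_n,\hat Z-Z\rangle
&=(X_n-H_n)\Big(Y_n+\frac{\nu H_n}\omega\Big)+\sum_{n<i<j}X_iY_i+H_jY_j\\
&\ge\frac{F_n}2+\sum_{n<i<j}X_iY_i-\frac{F_{j-1}}2\ \ge\ 0 .
\end{aligned}$$

Here we used $H_n(H_n-X_n)\ge0$ and then (6). Together with $\langle a_n-Z,\hat Z-Z\rangle\le0$, this gives $\langle a_j-Z,\hat Z-Z\rangle\le0$. Hence $Z=\Pi_K(\hat Z)$, and both $f(x)$ and $\nabla f(x)$ are determined at time $n$.

*Proximal calls.* Let call $n$ be a proximal call at $(\hat x,\alpha)$. Minimizing first over $x$ shows that the answer is a fixed linear combination of $\hat x$ and $\Pi_{K'}(\hat y)$, where

$$\hat y=\frac{\hat x}{1+\alpha m}-\eta b,\qquad \eta=\frac1{M-m}+\frac\alpha{1+\alpha m}>0 .$$

Let $y$ be the projection of $\hat y$ onto the hull of the points $P_iy^*$ belonging to $g$-moves $i\le n$. Let $j>n$ be a $g$-move or $j=N+2$. The vector $(P_j-P_n)y^*$ is orthogonal to $\hat x$ and $y$. By (2), $\langle b,e_i\rangle\langle y^*,e_i\rangle=-c\,Q(X_i,Y_i)$ with a constant $c>0$. Therefore

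$$\langle(P_j-P_n)y^*,\hat y-y\rangle=\eta c\sum_{n<i\le j}Q(X_i,Y_i)=\eta c\,(G_n-G_j)\le0 .$$

As before, $y=\Pi_{K'}(\hat y)$, and the answer is determined at time $n$.

*The error.* Summing (6) gives

$$\sum_n(X_n^2+Y_n^2)=\sum_n\big(Q(X_n,Y_n)-2\sigma X_nY_n\big)\le-G_{N+2}+\sigma(1-F_{N+2})\le\sigma.$$

Hence $\|x^*\|^2\le2\sigma$. The output is orthogonal to $e_{N+2}$, whereas $|\langle x^*,e_{N+2}\rangle|=(1-1/\omega)\sqrt{F_{N+1}/2}$. □

To choose the moves, we represent a state by the function $\ell(\theta)=F\,t(\theta)+G$.

**Lemma 5.**

*(a) If $F>0$ and $\theta_*<\theta^+<\pi$, there is an $f$-move with $F^+>0$ such that $\ell^+$ and $\ell\circ T$ have the same value and derivative at $\theta^+$.*

*(b) There is a $g$-move with $F^+=\ell(\pi)/t(\pi)$ if $G\ge0$, and one with $F^+=\ell(0)/t(0)$ if $G<0$.*

*Proof.* (a) We use the notation of the gradient step, with $\Delta=\theta^+-\theta$. Take

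$$(H,X,Y)=\eta\,(\sin\theta^+,\ \sin\theta^+-\sin\theta,\ -\sin\Delta),\qquad 2\eta^2\sin\theta^+\sin\Delta=F .$$

This is an $f$-move, and $F^+=2\eta^2\sin\theta\,(\sin\Delta-\omega^{-1}\sin\theta^+)$. By Lemma 2(a),

$$F^+\sin\theta^+=F\sin\theta\;T'(\theta^+)>0,$$

which is the claim about derivatives.

Comparing real and imaginary parts gives $e^{i\theta^+}X+Y=\delta H$. Hence $Q(X,Y)=|\delta|^2H^2+2t^+XY$. Since $|\delta|^2=2t^+/\omega$, we obtain

$$t^+F^++G^+=t^+F+G-|\delta|^2H(2H-X).$$

The identity $(1-\cos\Delta)(\sin\theta^++\sin\theta)=(\cos\theta-\cos\theta^+)\sin\Delta$ shows that $|\delta|^2H(2H-X)=(t^+-t)F$. Thus $\ell^+(\theta^+)=\ell(\theta)$.

(b) Take $X=Y=\sqrt{G/(2\sigma+2)}$ in the first case, and $X=-Y=\sqrt{-G/(2\sigma-2)}$ in the second. □

### 4.3 The optimal trade-off

**Theorem 2.** *There are $c,C>0$, depending only on $l,L,m,M$, such that for all $N_f\ge0$ and $N_g\ge1$,*

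$$c\,e^{-N_gE(N_f/N_g)}\ \le\ \varepsilon_{\rm fix}(N_f,N_g)\ \le\ C\,e^{-N_gE(N_f/N_g)} .$$

*The lower bound holds in every dimension $d\ge2(N_f+N_g)+3$. If $N_f\le N_g$ or $N_f\ge p^*N_g$, both bounds also hold for $\varepsilon_{\rm det}$.*

*Proof. Upper bound.* Write $N_f=pN_g+j$ with $0\le j<N_g$. The exponential then equals $\rho_p^{N_g-j}\rho_{p+1}^{\,j}$.

If $p\ge p^*$, run Algorithm 1 with $p^*$. Otherwise, run $N_g-j$ iterations with $p$, omitting this phase if $p=0$, and restart for $j$ iterations with $p+1$. In each non-empty phase, drop one iteration to pay for the initial gradient call. Since every $\rho_p\ge q$, this costs only a constant factor, and Theorem 1 applies.

*Lower bound.* Together with the further $g$-move of Lemma 4, the schedule consists of $N_g+1$ blocks. Each block has some number $p\ge0$ of $f$-moves, known in advance, followed by one $g$-move. We claim that such a block can send $(F,0)$ to $(\rho_p^2F,0)$.

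For $p=0$, this follows from Lemma 5(b). For $p\ge p^*$, closing moves lead to $(0,(\sigma-1)F)$, and Lemma 5(b) then gives $(q^2F,0)$.

For $1\le p<p^*$, apply Lemma 5(a) at the points $\theta_1,\dots,\theta_p$ of an optimal walk. The resulting state $(F',G')$ satisfies

$$F't(\theta_p)+G'=F\,t(\theta_0),\qquad F'\sin\theta_p=F\sin\theta_0\prod_{j=1}^pT'(\theta_j).$$

By (4), $F'=\rho_p^2F$, and hence $G'=0$. The $g$-move leaves this state unchanged, which proves the claim.

If the block lengths are $p_1,\dots,p_{N_g+1}$, Lemma 4 bounds the error from below by

$$c_0\prod_{j=1}^{N_g+1}\rho_{p_j}\ \ge\ c_0q\exp\Big(-\sum_{j=1}^{N_g}E(p_j)\Big)\ \ge\ c_0q\,e^{-N_gE(N_f/N_g)}.$$

The last inequality uses Lemma 2(d).

Two rules need no advance knowledge of the schedule. Using the move for $p=1$ at every gradient call keeps $G=0$ and gives $\underline F=\rho_1^{2N_f}$. Using the closing move at every gradient call gives $\underline F=q^{2N_g+2}$. These prove the last assertion. □

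*Remark 1.* By Lemma 2, $E(\lambda)<\lambda E(1)$ for every $\lambda>1$, and $E(\lambda)<-\log q$ for every $\lambda<p^*$. Since $p^*\ge2$, no fixed schedule attains both optimal rates.

The first special case concerns a possibly non-smooth $g$. Here $q$ is the rate stated in [14]. It turns out to be attainable per proximal step.

**Corollary 1.** *If $M=\infty$, then $p^*=3$ for every $\kappa>1$. Thus three gradient steps per proximal step give the optimal rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per proximal step, and no deterministic method with a fixed schedule attains it with a smaller asymptotic ratio $N_f/N_g$.*

*Proof.* Put $\epsilon=\kappa^{-1/2}$. For $k=\kappa$, equation (3) reads

$$4\sin^2(\Delta/2)=(1-\epsilon)^2+4\epsilon\sin^2(\theta/2).$$

Hence $4\sin^2(\theta_*/2)=1-\epsilon$. The point $\theta=T\pi$ satisfies $2\cos(\theta/2)=1+\epsilon$, so $4\sin^2(\theta/2)=(1-\epsilon)(3+\epsilon)$. Therefore $\theta>\theta_*$ and $T^2\pi>0$. On the other hand,

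$$2\sin\frac{\theta-\theta_*}2=\sqrt{1-\epsilon}<(1+\epsilon)\sqrt{1-\epsilon}=2\sin\frac{\Delta(\theta)}2 .$$

Thus $T^2\pi<\theta_*$ and $T^3\pi=0$. □

For ill-conditioned problems, the whole trade-off has an elementary form.

**Corollary 2.** *As $k\to\infty$, uniformly in $\kappa\ge k$ and in integers $p\ge0$,*

$$\sqrt k\,E(p)=2\sin\Big(\min\Big\{p\arcsin\Big(\tfrac12\sqrt{k/\kappa}\Big),\ \frac\pi2\Big\}\Big)+O(k^{-1/2}).$$

*Proof.* Put $\Delta_0=2\arcsin(\frac12\sqrt{k/\kappa})$. Uniformly in $\theta$, we have $\Delta(\theta)=\Delta_0(1+O(k^{-1/2}))$, and therefore $T^p\theta=\max\{0,\theta-p\Delta_0\}+O(k^{-1/2})$. Also, $\log r(\theta)=\log\sqrt k-k^{-1/2}\cos\theta+O(1/k)$. The largest decrease of the cosine over a subinterval of $[0,\pi]$ of length at most $s$ is $2\sin(\min\{s,\pi\}/2)$. □

For $M=\infty$, one, two and three gradient steps per cycle thus give asymptotically the exponents $1$, $\sqrt3$ and $2$, in units of $\kappa^{-1/2}$.

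For $1\ll k\ll\kappa$, the estimate for $\Delta$ gives $p^*\sim\pi\sqrt{\kappa/k}$. To leading order, Algorithm 1 with $p=p^*$ reaches accuracy $\varepsilon$ with $\frac12\sqrt k\log\frac1\varepsilon$ proximal calls and $\frac\pi2\sqrt\kappa\log\frac1\varepsilon$ gradient calls. The guarantee in [16] requires $\sqrt\kappa\log\frac1\varepsilon$ calls of each kind.

### 4.4 Random and adaptive schedules

For fixed $(v,w,\bar Y)$, the quantity $V_\theta$ is affine in $t(\theta)$. We can therefore replace an angle by a random angle without changing the expected value of $V_\theta$.

**Theorem 3.** *Let $(\theta_0,\theta_1)$ be the optimal walk of length one, and initialize as in Algorithm 1. In each iteration, apply $\mathrm{Grad}(\theta_1)$. Then apply $\mathrm{Prox}(\pi,\theta_0)$ with probability*

$$P=\frac{1-\rho_1^2}{1-\rho_1q}<1,$$

*independently of the past. After $n$ iterations, the point $x^n=\frac{v-w}2+\frac{v+w}{2\omega}$ satisfies*

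$$\mathbb E\|x^n-x^*\|^2\le C\rho_1^{2n}\|x^0-x^*\|^2,\qquad C=C(l,L,m,M).$$

*Proof.* Lemma 2(c) and the secant theorem give $r(\theta_0)r(\theta_1)=k-1$. Hence $t(\theta_0)/t(\pi)=\rho_1q$, and

$$\frac1{t(\theta_1)}=\frac{1-P}{t(\theta_0)}+\frac P{t(\pi)} .$$

Since $V_\theta/t(\theta)$ is affine in $1/t(\theta)$, the state after the gradient step satisfies

$$(1-P)\frac{V_{\theta_0}}{t(\theta_0)}+P\frac{V_\pi}{t(\pi)}=\frac{V_{\theta_1}}{t(\theta_1)}.$$

By Lemma 3, each iteration thus multiplies $\mathbb EV_{\theta_0}$ by at most $t(\theta_0)/t(\theta_1)=\rho_1^2$. As $0<\theta_0<\pi$, this quantity controls both $\tilde v$ and $\tilde w$. □

For $1\ll k\ll\kappa$ we have $P\sim\sqrt{k/\kappa}$. Even for $M=\infty$, we have $P\to2/3$ as $\kappa\to\infty$. By Remark 1, a fixed schedule cannot skip any positive fraction of the proximal steps at this rate.

To compare the three kinds of schedules, define for $\lambda>0$

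$$E_{\rm det}(\lambda)=\limsup_{N\to\infty}-\frac1N\log\varepsilon_{\rm det}(\lfloor\lambda N\rfloor,N).$$

Let $E_{\rm rand}(\lambda)$ be the supremum of all $a$ for which randomized methods with these budgets achieve $\|x-x^*\|\le e^{-aN}\|x^0-x^*\|$ with probability tending to one, uniformly over instances.

**Theorem 4.** *Let the parameters vary so that $k\to\infty$, $\kappa/k\to\infty$ and $\lambda\sqrt{k/\kappa}\to s\in(0,\infty)$. Then*

$$2\sin\frac{\min\{s,\pi\}}2=\lim\sqrt k\,E(\lambda)\le\limsup\sqrt k\,E_{\rm det}(\lambda)\le B(s)\le\liminf\sqrt k\,E_{\rm rand}(\lambda),$$

*where*

$$B(s)=\begin{cases}s,&s\le1,\\ 1+\sin(s-1),&1\le s\le1+\pi/2,\\ 2,&s\ge1+\pi/2.\end{cases}$$

*Proof.* The equality and the first inequality follow from Corollary 2 and Theorem 2. For the other two inequalities, fix $\varphi\in(0,\pi/2)$ and put $s_\varphi=1+\pi/2-\varphi$.

*Deterministic methods.* Let $k$ be so large that $\sigma\cos\varphi>1$. Put $a=\sin\varphi/t(\varphi)$ and $\psi=\operatorname{arccot}a$, so that $\varphi<\psi<\pi/2$. Define the $C^1$ function

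$$\Lambda(\theta)=\begin{cases}t(\theta),&0\le\theta\le\varphi,\\ t(\varphi)e^{a(\theta-\varphi)},&\varphi\le\theta\le\psi,\\ \Lambda(\psi)\Big(1+a\,\dfrac{\cos\psi-\cos\theta}{\sin\psi}\Big),&\psi\le\theta\le\pi .\end{cases}$$

Its slope as a function of $t$ is $\Lambda'/\sin\theta$. This slope is positive and constant on each outer piece. On the middle piece, its logarithmic derivative is $a-\cot\theta\le0$. Thus $\Lambda$ is strictly increasing and concave in $t$, and $\Lambda\le t$.

Moreover, $\Lambda'\le a\Lambda$. On the first piece this holds because $\sin\theta/t(\theta)$ increases there. On the last piece it holds because $\sin\theta+a\cos\theta$ is maximal at $\psi$. Consequently,

$$\Lambda(T\theta)\ge e^{-a\Delta(\pi)}\Lambda(\theta).$$

We maintain $F>0$ and $\ell\ge c\Lambda$, starting with $c=1$.

At a gradient call, let $\theta^+$ minimize $R=(\ell\circ T)/\Lambda$. The minimum $c^+$ is at least $ce^{-a\Delta(\pi)}$. We have $R'<0$ on $(0,\theta_*]$, using $\ell'(0)=0$ at the endpoint. We also have $R'(\pi)>0$, because $\Lambda'(\pi)=0$. Hence $\theta_*<\theta^+<\pi$. The move of Lemma 5(a) makes $\ell^+$ tangent to $c^+\Lambda$ at $\theta^+$. Since $\ell^+$ is affine in $t$ and $\Lambda$ is concave in $t$, we get $\ell^+\ge c^+\Lambda$.

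At a proximal call, Lemma 5(b) gives $F^+\ge c^+:=c\Lambda(\pi)/t(\pi)$. Hence $\ell^+=F^+t\ge c^+\Lambda$.

This rule needs no advance knowledge of the schedule. Lemma 4 therefore yields

$$2E_{\rm det}(\lambda)\le\lambda a\Delta(\pi)+\log\frac{t(\pi)}{\Lambda(\pi)} .$$

In the limit, $a\sqrt k\to2\sin\varphi$, $\psi\to\pi/2$ and $\lambda\Delta(\pi)\to s$. Thus

$$\limsup\sqrt k\,E_{\rm det}(\lambda)\le1+\cos\varphi+(s-s_\varphi)\sin\varphi .$$

If $1<s<1+\pi/2$, choose $\varphi$ with $s_\varphi=s$. In the other two cases, let $\varphi\to\pi/2$ or $\varphi\to0$. This gives $B(s)$.

*Randomized methods.* Let $n$ be minimal with $T^n(\pi/2)\le\varphi$, and put $\theta_j=T^{n-j}(\pi/2)$. Initialize as in Algorithm 1. A cycle first applies $\mathrm{Grad}(\theta_1),\dots,\mathrm{Grad}(\theta_{n-1})$. It then repeats $\mathrm{Grad}(\pi/2)$, stopping after each repetition with probability

$$P=\frac{\cos\theta_{n-1}}{1+\cos\theta_{n-1}}.$$

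It ends with $\mathrm{Prox}(\pi,\theta_0)$.

We have $V_{\pi/2}=(1-P)V_{\theta_{n-1}}+PV_\pi$. Evaluate $V$ at $\pi$ after a decision to stop, and at $\theta_{n-1}$ after a decision to continue. By Lemma 3, these values form a non-negative supermartingale. Fatou's lemma and the proximal step then show that a cycle multiplies $\mathbb EV_{\theta_0}$ by at most $t(\theta_0)/t(\pi)$.

By Lemma 3, the proximal points have the root mean square exponent

$$\log\frac{r(\pi)}{r(\theta_0)}\sim\frac{1+\cos\varphi}{\sqrt k}$$

per cycle. The numbers of gradient calls per cycle are independent and identically distributed, and do not depend on the instance. Their mean is

$$\lambda_0=n+\frac1{\cos\theta_{n-1}}\sim s_\varphi\sqrt{\kappa/k}.$$

Run $\lfloor(1-\epsilon)\min\{1,\lambda/\lambda_0\}N\rfloor$ cycles, and abort if the budget is exhausted. The law of large numbers and Markov's inequality, followed by $\epsilon\to0$, give

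$$\liminf\sqrt k\,E_{\rm rand}(\lambda)\ge\min\{1,s/s_\varphi\}(1+\cos\varphi).$$

The same choices of $\varphi$ as above give $B(s)$. □

*Remark 2.* Attaining both optimal rates would require the value $2$ at $s=2$. Since $B(2)=1+\sin1<2$, no deterministic method does so in this regime. Theorem 4 leaves a gap for $E_{\rm det}$ when $s<\pi$, and we prove no lower complexity bound for randomized methods.

## 5 Conclusions

The smoothness of $g$ does not affect the optimal rate when gradient and proximal steps alternate, but it does when proximal steps are scarce. For deterministic methods with a fixed schedule, we have determined the optimal dimension-free rate for every ratio of the two budgets and given an algorithm that attains it. A single walk on a circle supplies both the parameters of the algorithm and the worst-case functions.

The exact rates for adaptive and for random schedules remain open. It would also be useful to reach the rates $\rho_p$ without knowing the four parameters.
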